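# Sharp $\mathcal H_2$ Comparisons and Scaling Limits for Voltage Controllers in Heterogeneous Resistive HVDC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare slack bus, droop and distributed averaging proportional-integral (DAPI) voltage control in multi-terminal HVDC grids with resistive lines and non-uniform capacitances and gains. Performance is measured by the squared $\mathcal H_2$ norm of the voltage deviations. When the output weight matches the disturbance covariance, we show that DAPI control never performs worse than droop control on a balanced communication graph, even if the graph switches, or is fixed and has constant delays. For mismatched weights we find the exact worst-case loss. Balance cannot be omitted. We also give a gain threshold above which droop control at all buses outperforms a single slack bus; it is sharp for uniform capacitances. Finally, we bound the performance of every causal controller acting on $r$ of the $n$ buses. On lattices with uniformly bounded parameters and $r\le n/2$, the best performance scales as $n/r$ in one dimension and $\log(n/r)$ in two, and suitably placed droop or DAPI controllers attain these orders.

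## I. Introduction

A multi-terminal high-voltage direct current (MTDC) grid must keep its voltages close to nominal while the injected currents fluctuate. This task can be assigned to a slack bus, shared through droop control, or supported by a secondary layer such as DAPI control. Terminals differ in their ratings, and the communication network need not resemble the grid. A comparison of these strategies should therefore allow for heterogeneity.

Andreasson, Tegling, Sandberg and Johansson [1] computed the $\mathcal H_2$ norms of the three strategies under two assumptions: capacitances and gains are uniform, and the communication Laplacian is a multiple of the grid Laplacian. They deduced that DAPI control improves on droop control, and that a single slack bus scales poorly in one- and two-dimensional lattices. Related studies of DAPI control in AC grids and double-integrator networks [2]–[4] also use structural assumptions that decouple the dynamics into modes.

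In this paper we keep the resistive grid model of [1] and remove both assumptions. We obtain exact variational formulas for the three norms, with a fixed undirected communication graph in the DAPI case. Our main result, Theorem 3, compares DAPI and droop control on any balanced communication graph. Under independent load fluctuations of equal intensity, DAPI control is never worse. Under independent initial voltages of equal variance it can be worse, and the worst-case ratio is exactly $(1+\rho)^2/(4\rho)$, where $\rho$ is the ratio of the largest to the smallest capacitance. We also correct the claim in [1, Corollary 2] that droop control outperforms a slack bus for every gain. Lastly, we extend the lower bound of [1] from one slack bus to arbitrary causal controllers on $r$ buses, with upper bounds of matching order on lattices.

Several of the underlying ideas are known. Siami and Motee [5] bound the $\mathcal H_2$ norm of a system with identity input and output matrices by that of its symmetric part. For DAPI control this part is singular, so that bound is uninformative. Our argument is akin to the variational comparison of non-reversible and reversible Markov chains [6] and to the hypercircle method [7]. Scaling laws are known for local relative feedback [8] and for grounded nodes [9], [10]. Summers and Ruths [11] give lower bounds for optimal feedback with few actuators that are driven by unstable modes, which our grids do not have. Our lower bound instead uses the constraint that few inputs impose on a state covariance, as studied in [12].

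Section II introduces the model. Section III evaluates and compares the norms, and Section IV treats their scaling. Section V proves sharpness through exactly solvable examples, and Section VI concludes.

## II. Model and problem setup

### A. Notation

The grid is a connected graph with bus set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and line resistances $R_{ij}$. Its Laplacian $L$ has weights $1/R_{ij}$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $\mathbb S^n$ for the real symmetric matrices, $\preceq$ for the semidefinite order, $\mathbf 1$ for the vector of ones, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm.

### B. Model

A set $\mathcal U\subseteq\mathcal V$ of $r\ge1$ buses is controlled. Let $E\in\mathbb R^{n\times r}$ consist of the corresponding columns of the identity. The voltage deviations obey
$$C\dot V=-LV+Eu+w. \tag{1}$$
Here $C=\operatorname{diag}(C_i)\succ0$ contains the capacitances, and $w$ is Gaussian white noise of intensity $W\succ0$. We put $\rho=C_{\max}/C_{\min}$.

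### C. Slack bus control

The buses in $\mathcal U$ are grounded. The other buses obey $\tilde C\dot{\tilde V}=-\tilde L\tilde V+\tilde w$, where a tilde denotes deletion of the indices in $\mathcal U$.

### D. Droop control

Here $Eu=-K_PV$, where $K_P=\operatorname{diag}(K_{P,i})$ is positive on $\mathcal U$ and zero elsewhere. The closed loop is $C\dot V=-MV+w$, with
$$M=L+K_P\succ0 .$$

### E. Distributed averaging proportional-integral control

Consider the closed loop
$$C\dot V=-MV-Fz+w,\qquad K\dot z=F^TV-L_qz. \tag{2}$$
DAPI control is the case where $F=E$, $K\succ0$ is diagonal, and $(L_qz)_i=\sum_ja_{ij}(z_i-z_j)$ with communication weights $a_{ij}\ge0$.

The communication graph is *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. Undirected graphs are balanced. For a balanced graph, $L_q+L_q^T$ is an undirected Laplacian. If the graph is also fixed, the DAPI closed loop is Hurwitz by LaSalle's principle: without noise, $V^TCV+z^TKz$ has derivative at most $-2V^TMV$, and $V\equiv0$ forces $z\equiv0$.

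**Definition 1 (Passive secondary controller).** The controller in (2), with $z$ of any finite dimension, is *passive* if $K\succ0$ and $F$ are constant, the rows of $F$ outside $\mathcal U$ vanish, and $L_q(t)$ is measurable and locally bounded with $L_q(t)+L_q(t)^T\succeq0$.

This class contains decentralized PI control. It also contains DAPI control over switching balanced graphs, connected or not.

### F. Performance metric

For an output weight $Q\succ0$ and zero initial state, let
$$J=\limsup_{T\to\infty}\frac1{nT}\int_0^T\mathbb E\{V^TQV\}\,dt .$$
For a time-invariant linear loop with transfer matrix $G$ from $w$ to $V$, this equals $\frac1n\|Q^{1/2}GW^{1/2}\|_2^2$. The two interpretations of the norm in [1] correspond to:

i) *fluctuating loads:* $Q=W=I$;

ii) *uncorrelated initial voltages of unit variance:* $Q=I$, $W=C^2$.

When $C=cI$, the two differ only by the factor $c^2$. In a heterogeneous grid they are different metrics.

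## III. $\mathcal H_2$ norm evaluation

In place of a modal decomposition, we use the following inner product on $\mathbb S^n$:
$$\langle X,Y\rangle=\operatorname{tr}\big(X(CYM+MYC)\big),\qquad \|X\|^2=2\operatorname{tr}(XCXM).$$
For $D\in\mathbb S^n$, let $X_D$ solve $CX_DM+MX_DC=D$. Then $\langle X_D,Y\rangle=\operatorname{tr}(DY)$. If $D\succeq0$, then $X_D$ is the stationary covariance under droop control with noise intensity $D$. Hence $X_D\succeq0$, and $X_D\succ0$ if $D\succ0$. Finally, let $\mathbb S_0=\{X\in\mathbb S^n:XE=0\}$.

**Theorem 1 (Performance evaluation).** *Let $Q=W$ and $f(X)=2\operatorname{tr}(WX)-\|X\|^2$. Then*
$$nJ_{\rm slack}=\max_{X\in\mathbb S_0}f(X),\qquad nJ_{\rm droop}=\max_{X\in\mathbb S^n}f(X). \tag{3}$$
*For any fixed undirected communication graph,*
$$nJ_{\rm DAPI}=\max_{X\in\mathbb S^n,\ \Xi\in\mathbb S^r}\Big\{f(X)-2\operatorname{tr}(\Xi K\Xi L_q)-2\operatorname{tr}\big(B^T\mathcal T^{-1}(B)\big)\Big\}, \tag{4}$$
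*where $B=CXE-E\Xi K$ and $\mathcal T(Z)=MZK+CZL_q$. If $W=I$ and $R_i=(M^{-1})_{ii}$, then*
$$\frac{(\sum_iR_i)^2}{2n\sum_iC_iR_i}\le J_{\rm droop}\le\frac1{2n}\sum_{i=1}^n\frac{R_i}{C_i}. \tag{5}$$

*Proof.* Since $f(X)=\|X_W\|^2-\|X-X_W\|^2$, the maximum over $\mathbb S^n$ is $\|X_W\|^2=\operatorname{tr}(WX_W)=nJ_{\rm droop}$.

The maximizer over $\mathbb S_0$ is the orthogonal projection $X_0$ of $X_W$. Its nonzero block solves $\tilde C\tilde X\tilde L+\tilde L\tilde X\tilde C=\tilde W$, so it is the covariance under slack bus control. The maximum is therefore $\|X_0\|^2=\operatorname{tr}(WX_0)=nJ_{\rm slack}$.

Write the stationary covariance of $(V,z)$ under DAPI control as $P=\begin{bmatrix}X&Z\\Z^T&\Xi\end{bmatrix}$. For any fixed balanced graph, its Lyapunov equation reads
$$\begin{aligned}
CXM+MXC+EZ^TC+CZE^T&=W,\\
MZK+CZL_q^T&=CXE-E\Xi K,\\
L_q\Xi K+K\Xi L_q^T&=E^TZK+KZ^TE.
\end{aligned} \tag{6}$$
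For symmetric $L_q$, the operator $\mathcal T$ is self-adjoint and positive definite in the Frobenius inner product. The objective in (4) is thus concave. The second equation in (6) says that $Z=\mathcal T^{-1}(B)$. The first and third then say that the gradients of the objective in $X$ and $\Xi$ vanish. The objective is $2\operatorname{tr}(WX)$ minus a quadratic form, so its value at this maximizer is $\operatorname{tr}(WX)=nJ_{\rm DAPI}$.

The lower bound in (5) follows by maximizing $f(tM^{-1})$ over $t\in\mathbb R$. The upper bound follows from
$$f(X)=\tfrac12\operatorname{tr}(C^{-1}M^{-1})-2\big\|C^{1/2}XM^{1/2}-\tfrac12C^{-1/2}M^{-1/2}\big\|_F^2 .\qquad\blacksquare$$

To recover [1, Theorem 1], take $\mathcal U=\mathcal V$, $C=cI$, $K_P=k_PI$, $K=kI$ and $L_q=\gamma L$. In case i), problem (4) separates entrywise in an eigenbasis of $L$. With $q_i=\gamma\lambda_i$, it gives
$$J_{\rm DAPI}=\frac1{2nc}\sum_{i=1}^n\Big(\lambda_i+k_P+\frac{cq_i}{cq_i^2+kq_i(\lambda_i+k_P)+k}\Big)^{-1}.$$
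The other two formulas follow from (3) in the same way. The prefactor $c/(2n)$ in [1] corresponds to case ii).

The next lemma locates the voltage covariance of every passive secondary controller.

**Lemma 2 (Covariance inequality).** *Under a passive secondary controller, the averages $\bar X_T=\frac1T\int_0^T\mathbb E\{VV^T\}dt$ are bounded. Every limit point $X$ as $T\to\infty$ satisfies*
$$\|X\|^2\le\langle X_W,X\rangle,\qquad \langle Y,X\rangle=\langle Y,X_W\rangle\quad\text{for all }Y\in\mathbb S_0. \tag{7}$$

*Proof.* Let $\mathcal C=\operatorname{diag}(C,K)$ and $\mathcal A=\begin{bmatrix}M&F\\-F^T&L_q\end{bmatrix}$. The covariance $P(t)$, with blocks $X(t),Z(t),\Xi(t)$, satisfies $P(0)=0$ and
$$\mathcal C\dot P\mathcal C+\mathcal AP\mathcal C+\mathcal CP\mathcal A^T=\operatorname{diag}(W,0). \tag{8}$$
Choose $\vartheta>0$ with $W\preceq2\vartheta M$. Then $\vartheta\mathcal C^{-1}-P$ is initially positive definite and solves (8) with right-hand side $\vartheta(\mathcal A+\mathcal A^T)-\operatorname{diag}(W,0)\succeq0$. Hence $0\preceq P(t)\preceq\vartheta\mathcal C^{-1}$.

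Multiply (8) by $P$ and take the trace. Since $\mathcal A+\mathcal A^T=\operatorname{diag}(2M,L_q+L_q^T)$, we obtain
$$\tfrac12\tfrac{d}{dt}\operatorname{tr}(P\mathcal CP\mathcal C)+\|X(t)\|^2+\Delta(t)=\operatorname{tr}(WX(t)), \tag{9}$$
where
$$\Delta=2\operatorname{tr}(MZKZ^T)+\operatorname{tr}\big((L_q+L_q^T)(Z^TCZ+\Xi K\Xi)\big)\ge0 .$$
Average (9) over $[0,T]$. The first term has a nonnegative average, so Jensen's inequality gives $\|\bar X_T\|^2\le\langle X_W,\bar X_T\rangle$. This proves the first part of (7).

For $Y\in\mathbb S_0$ we have $YF=0$. The upper left block of (8) therefore gives
$$\tfrac d{dt}\operatorname{tr}(YCX(t)C)+\langle Y,X(t)\rangle=\langle Y,X_W\rangle .$$
Averaging and using the boundedness of $P$ proves the second part. $\blacksquare$

We can now state the main result.

**Theorem 3 (Secondary control versus droop control).** *Fix the grid, the set $\mathcal U$ and the gains $K_P$. Let $J_{\rm sec}$ be the performance of any passive secondary controller.*

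*(a) If $Q=W$, then*
$$J_{\rm slack}\le J_{\rm sec}\le J_{\rm droop},$$
*where all buses of $\mathcal U$ are grounded in $J_{\rm slack}$. The second inequality is strict for DAPI control with $r\ge2$ and a fixed, balanced, strongly connected communication graph.*

*(b) If $\alpha W\preceq Q\preceq\nu^2\alpha W$ for some $\alpha>0$ and $\nu\ge1$, then*
$$J_{\rm sec}\le\frac{(1+\nu)^2}{4\nu}\,J_{\rm droop}. \tag{10}$$
*One may take $\nu=1$ in case i) and $\nu=\rho$ in case ii).*

*(c) Inequality (10) also holds for DAPI control on a fixed balanced graph with arbitrary constant delays $\tau_{ij}\ge0$, that is, when*
$$K_i\dot z_i(t)=V_i(t)-\sum_ja_{ij}\big(z_i(t)-z_j(t-\tau_{ij})\big).$$

*Proof.* Choose a limit point $X$ in Lemma 2 with $\operatorname{tr}(QX)=nJ_{\rm sec}$.

(a) The first part of (7) gives $\|X\|\le\|X_W\|$. The second part, with $Y=X_0$, gives $\langle X_0,X\rangle=\|X_0\|^2$ and hence $\|X_0\|\le\|X\|$. Thus
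$$\|X_0\|^2\le\|X\|^2\le\langle X_W,X\rangle\le\|X_W\|^2,$$
which is the stated ordering.

Suppose that the last inequality is an equality for the specified DAPI controller. Then $X=X_W\succ0$, and (9) in steady state gives $\Delta=0$. Consequently $Z=0$ and $(L_q+L_q^T)\Xi=0$, so $\operatorname{rank}\Xi\le1$ by connectivity. The second equation in (6) becomes $CXE=E\Xi K$. Its left side has rank $r\ge2$, a contradiction.

(b) The first part of (7) is equivalent to $\|X-\frac12X_W\|\le\frac12\|X_W\|$. Hence
$$nJ_{\rm sec}=\langle X_Q,X\rangle\le\tfrac12\langle X_Q,X_W\rangle+\tfrac12\|X_Q\|\|X_W\|. \tag{11}$$
We bound the last term as in the usual proof of the Kantorovich inequality. The matrices $D=Q-\alpha W$ and $D'=\nu^2\alpha W-Q$ are positive semidefinite, so $\langle X_D,X_{D'}\rangle=\operatorname{tr}(DX_{D'})\ge0$. Expanding gives
$$\alpha(1+\nu^2)\langle X_Q,X_W\rangle\ge\|X_Q\|^2+\alpha^2\nu^2\|X_W\|^2\ge2\alpha\nu\|X_Q\|\|X_W\|.$$
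Insert this in (11) and use $\langle X_Q,X_W\rangle=nJ_{\rm droop}$.

(c) Replace each link with $\tau_{ij}>0$ by $m$ relay states
$$(a_{ij}\tau_{ij}/m)\,\dot y_l=-a_{ij}(y_l-y_{l-1}),\qquad l=1,\dots,m,$$
where $y_0=z_j$ and bus $i$ receives $y_m$. The enlarged graph is balanced, so this is a passive secondary controller with $F=[E\ \ 0]$. Its closed-loop transfer matrix $G_m$ therefore satisfies (10).

The delayed loop has transfer matrix
$$G(s)=\big(sC+M+E\,\Lambda(s)^{-1}E^T\big)^{-1},\qquad \Lambda(s)=sK+\operatorname{diag}\Big(\sum_ja_{ij}\Big)-\big[a_{ij}e^{-s\tau_{ij}}\big].$$
The matrix $G_m$ is obtained by replacing $e^{-s\tau_{ij}}$ with $(1+s\tau_{ij}/m)^{-m}$.

For $\operatorname{Re}s\ge0$ and $s\ne0$, the matrix $\Lambda(s)$ is strictly diagonally dominant. Its Hermitian part is positive semidefinite, because balance gives
$$\operatorname{Re}x^*\Lambda(s)x\ge\tfrac12\sum_{i,j}a_{ij}(|x_i|-|x_j|)^2 .$$
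The same then holds for $\Lambda(s)^{-1}$. Thus $G$ is analytic in the open right half-plane, has norm at most $1/\lambda_{\min}(M)$ there, and is $O(1/|s|)$. It follows that $G\in\mathcal H_2$. Since $G_m(i\omega)\to G(i\omega)$ for all $\omega\ne0$, Fatou's lemma proves the claim. $\blacksquare$

Section V shows that the factor in (10) is optimal for every $\nu>1$, and that balance is necessary.

Part (a) compares controllers on the same buses. The comparison in [1] is instead between droop control at all buses and a single slack bus. The proof of [1, Corollary 2] does not account for the term of the droop norm that belongs to $\lambda_1=0$. This term diverges as $k_P\to0$, so a condition on the gains is needed.

**Theorem 4 (Droop control versus one slack bus).** *Consider case i) or ii), with droop control at all buses and with bus 1 as the only slack bus. Put*
$$\sigma=\frac{\sum_iC_i}{C_1},\qquad \delta=\frac{L_{11}}{\sum_{i\ge2}C_i},\qquad \xi=\frac{2-\sigma+\sqrt{\sigma^2+4}}2\in\Big(1,1+\frac1\sigma\Big).$$
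*If $K_{P,i}>\rho^2\xi\delta\,C_i$ for all $i$, then $J_{\rm droop}<J_{\rm slack}$.*

*Proof.* Let $\kappa=\min_iK_{P,i}/C_i$, $\theta=\rho^2$, $m=\sigma-1$ and $x=\kappa/\delta$, so that $x>\theta\xi$. Put $A=C^{-1/2}LC^{-1/2}$ and $H(t)=e^{-At}$. Let $\tilde H(t)$ be $e^{-\tilde At}$ padded with zeros.

With $b_{ij}=W_{jj}/(C_iC_j)$, we have
$$nJ_{\rm droop}=\int_0^\infty\sum_{i,j}b_{ij}\big(e^{-(A+C^{-1}K_P)t}\big)_{ij}^2dt,\qquad nJ_{\rm slack}=\int_0^\infty\sum_{i,j}b_{ij}\tilde H_{ij}^2\,dt .$$
In both cases i) and ii), $b_{\max}\le\theta b_{\min}$. On matrices with nonnegative off-diagonal entries, the exponential is entrywise nonnegative and monotone. Therefore, entrywise,
$$0\le e^{-(A+C^{-1}K_P)t}\le e^{-\kappa t}H(t),\qquad 0\le\tilde H(t)\le H(t).$$
Write
$$e^{-2\kappa t}H_{ij}^2-\tilde H_{ij}^2=e^{-2\kappa t}(H_{ij}^2-\tilde H_{ij}^2)-(1-e^{-2\kappa t})\tilde H_{ij}^2$$
and integrate. This gives $2n\kappa(J_{\rm droop}-J_{\rm slack})\le b_{\min}(\theta T_1-T_2)$, where
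$$T_1=\kappa\big[\operatorname{tr}(A+\kappa I)^{-1}-\operatorname{tr}(\tilde A+\kappa I)^{-1}\big],\qquad T_2=\kappa\big[\operatorname{tr}\tilde A^{-1}-\operatorname{tr}(\tilde A+\kappa I)^{-1}\big].$$
It remains to show that $\theta T_1<T_2$.

The vector $(1,v)$ with $v_i=\sqrt{C_i/C_1}$, $i\ge2$, lies in $\ker A$. Thus
$$A=\begin{bmatrix}v^T\tilde Av&-v^T\tilde A\\-\tilde Av&\tilde A\end{bmatrix}.$$
Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\tilde A$, and let $p_j$ be the squared coordinates of $v$ in an orthonormal eigenbasis. Then $\sum p_j=m$ and $\sum p_j\mu_j=L_{11}/C_1=m\delta$. In particular, $\mu_1\le\delta$.

Put $\eta_j=\mu_j/(\mu_j+\kappa)$ and $S=\sum p_j\eta_j\ge m\eta_1$. The Schur complement formula gives
$$\frac{\det(A+\kappa I)}{\det(\tilde A+\kappa I)}=\kappa(1+S).$$
Logarithmic differentiation in $\kappa$ yields
$$T_1=1-\frac{\sum p_j\eta_j(1-\eta_j)}{1+S}.$$
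Since $\sum p_j\eta_j/(1-\eta_j)=m/x$, the Cauchy–Schwarz inequality gives $\sum p_j\eta_j(1-\eta_j)\ge xS^2/m$. As $S^2/(1+S)$ is increasing,
$$T_1\le1-\frac{xm\eta_1^2}{1+m\eta_1}.$$
Keeping only the term of $\mu_1$ in $T_2$ gives $T_2\ge(1-\eta_1)^2/\eta_1$. Hence $T_2-\theta T_1\ge\varphi(\eta_1)$, where
$$\varphi(\eta)=\frac{(1-\eta)^2}{\eta}+\frac{\theta xm\eta^2}{1+m\eta}-\theta .$$

We have $\eta_1\le1/(1+x)$. On $(0,1/(1+x)]$, the derivative satisfies $\varphi'\le1-(1+x)^2+\theta x<0$, since $x>\theta$. Therefore
$$\varphi(\eta_1)\ge\varphi\Big(\frac1{1+x}\Big)=\frac{x^2(x+\sigma)-\theta(x^2+2x+\sigma)}{(1+x)(x+\sigma)}.$$
Write $x=\theta y$, with $y>\xi>1$. The numerator equals $\theta(\theta\Phi-\sigma)$, where
$$\Phi=\theta y^2(y-1)+\sigma y^2-2y\ge\sigma+(y+1)\big(y^2+(\sigma-2)y-\sigma\big).$$
The last quadratic has $\xi$ as its positive root. Thus $\Phi>\sigma$ and $\varphi(\eta_1)>0$. $\blacksquare$

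The thresholds in Theorem 4 sum to $\rho^2\xi L_{11}\sigma/(\sigma-1)$, which tends to $\rho^2L_{11}$ as $\sigma\to\infty$. For fixed $\rho$ and $L_{11}$, the *total* droop gain required therefore stays bounded as the grid grows. In case i), Theorems 3 and 4 together give $J_{\rm DAPI}<J_{\rm droop}<J_{\rm slack}$ above the threshold, for every fixed, balanced, strongly connected communication graph.

## IV. Performance scaling in lattice networks

The poor scaling of a slack bus could be caused by the control law or by the small number of controlled buses. We show that the second cause is sufficient.

Call a controller on $\mathcal U$ *admissible* if the resulting process $V$ is nonanticipating, has locally bounded second moments, and obeys (1) at the buses outside $\mathcal U$. It may be nonlinear, time-varying and centralized, and there is no limit on its effort. All controllers of Section II are admissible.

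**Theorem 5 (Limit for arbitrary controllers).** *On any grid, every admissible controller on $r$ buses satisfies*
$$J\ge\frac{\chi}{2n}\sum_{i=r+1}^n\frac1{\lambda_i}, \tag{12}$$
*where $\chi=1/C_{\max}$ in case i) and $\chi=C_{\min}$ in case ii).*

*Proof.* Assume $J<\infty$. Then $\liminf_{T\to\infty}\mathbb E|V(T)|^2/T=0$. We can thus choose a sequence $T\to\infty$ along which this ratio tends to zero and $\bar X_T\to X\succeq0$. The limit satisfies $\operatorname{tr}X\le nJ$.

If $E^Tv=0$, Itô's formula gives
$$\tfrac d{dt}\mathbb E(v^TCV)^2=-2v^TC\,\mathbb E\{VV^T\}Lv+v^TWv .$$
Averaging along the sequence yields $v^TWv=2v^TCXLv$.

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X$, and fix $1\le j\le n-r$. By counting dimensions, the span of the first $r+j$ eigenvectors of $L$ contains some $v\neq0$ such that $E^Tv=0$ and $Cv$ is orthogonal to the first $j-1$ eigenvectors of $X$. For this vector,
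$$\chi|Cv||v|\le v^TWv\le2|XCv||Lv|\le2x_j\lambda_{r+j}|Cv||v| .$$
Thus $x_j\ge\chi/(2\lambda_{r+j})$. Summing over $j$ proves (12). $\blacksquare$

For $r=1$ and $C=cI$, case ii) of (12) is the bound that [1] obtained for a grounded bus. It holds with the same constant for every admissible controller at that bus.

We now consider the lattice $\{1,\dots,N\}^d$, with $n=N^d$ buses. Its $h$-fuzz joins all buses within graph distance $h$.

**Assumption 1 (Bounded parameters).** The resistances, the capacitances, and the droop gains at controlled buses lie between fixed positive constants.

| Lattice dimension | $\psi_d(n/r)$ |
|---|---|
| $d=1$ | $n/r$ |
| $d=2$ | $\log(n/r)$ |
| $d\ge3$ | $1$ |

*Table I. Order of the best achievable performance with $r\le n/2$ controlled buses.*

**Theorem 6 (Optimal scaling in lattices).** *Consider case i) or ii) on a $d$-dimensional lattice or its $h$-fuzz. Let Assumption 1 hold and let $1\le r\le n/2$. There are constants $\beta_1,\beta_2>0$, depending only on $d$, $h$ and the bounds in Assumption 1, such that:*

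*(a) Every admissible controller on any $r$ buses has $J\ge\beta_1\psi_d(n/r)$.*

*(b) For a suitable set of $r$ buses, slack bus control, droop control and every passive secondary controller have $J\le\beta_2\psi_d(n/r)$.*

*The bound $J\ge\beta_1\log(n/r)$ also holds on every planar grid satisfying Assumption 1, with $\beta_1$ then depending on the maximum degree.*

*Proof.* (a) Route each line along a lattice path of length at most $h$. Each lattice edge is used a bounded number of times. By the Cauchy–Schwarz inequality, $L$ is therefore at most a constant multiple of the unweighted lattice Laplacian. The latter has eigenvalues
$$\sum_{l=1}^d4\sin^2\frac{\pi k_l}{2N},\qquad k\in\{0,\dots,N-1\}^d .$$
At least $i$ of these indices have all $k_l<i^{1/d}$. Hence $\lambda_i=O((i/n)^{2/d})$.

By (12), $J$ is at least a constant times $\frac1n\sum_{i>r}(n/i)^{2/d}$. This quantity is at least $n/(4r)$ for $d=1$, at least $\frac12\log(n/r)$ for $d=2$, and at least $\frac12$ for $d\ge3$.

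The $i$th Laplacian eigenvalue of an unweighted planar graph of bounded degree is $O(i/n)$ [13, Theorem 1.1]. The computation for $d=2$ thus also proves the planar statement.

(b) Since $C^2\preceq C_{\max}^2I$, it suffices to treat case i). By Theorem 3(a) and (5), we only need $R_i=O(\psi_d(n/r))$ for all $i$.

Let $p=\lfloor r^{1/d}\rfloor$ and $\ell=\lceil N/p\rceil$, so that $2\le\ell\le4(n/r)^{1/d}$. Cover the lattice by $p^d\le r$ boxes of side $\ell$, allowing overlaps. Control one bus in each box, and choose any remaining controlled buses arbitrarily.

The number $R_i$ is the effective resistance from bus $i$ to ground when the droop gains are viewed as shunt conductances. Let $j$ be a controlled bus in a box containing $i$. By Rayleigh's monotonicity law [14], $R_i$ is at most $1/K_{P,j}$ plus the effective resistance between $i$ and $j$ within the box.

With unit resistances, the box has orthonormal cosine eigenvectors whose squared entries are at most $(2/\ell)^d$. Its eigenvalues are at least $4|k|^2/\ell^2$. Every effective resistance in the box is therefore at most
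$$2^d\ell^{2-d}\sum_{0\ne k\in\{0,\dots,\ell-1\}^d}|k|^{-2}=O(\psi_d(\ell^d)).$$
Assumption 1 and the inequality $n/r\ge2$ complete the proof. $\blacksquare$

Under Assumption 1, bounded performance in one- and two-dimensional lattices thus requires a positive fraction of the buses to be controlled, whatever the control law. The same is true in planar grids of bounded degree. When all buses are controlled, $M\succeq K_P$. Then (5) and Theorem 3 give, in case i) and on every grid,
$$J_{\rm sec}\le J_{\rm droop}\le\frac1{2n}\sum_{i=1}^n\frac1{C_iK_{P,i}} .$$

## V. Examples

In this section, droop and DAPI control act at all buses.

The first two examples use fast communication. Let $K=kI$, and let the communication Laplacian be $\gamma L_q$ for a fixed strongly connected graph. Define $\pi$ by $\pi^TL_q=0$ and $\pi^T\mathbf 1=1$. Then
$$(ksI+\gamma L_q)^{-1}=\frac{\mathbf 1\pi^T}{ks}+\frac1\gamma\Psi(s/\gamma),\qquad\Psi(s)=(ksI+L_q)^{-1}(I-\mathbf 1\pi^T).$$
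The transfer matrix $\Psi$ is stable, because zero is a simple eigenvalue of $L_q$ and the other eigenvalues have positive real parts. Put
$$G_\infty(s)=\Big(sC+M+\frac{\mathbf 1\pi^T}{ks}\Big)^{-1}.$$
The closed-loop transfer matrix is $(I+\gamma^{-1}G_\infty(s)\Psi(s/\gamma))^{-1}G_\infty(s)$. If $G_\infty$ is stable, this converges to $G_\infty$ in $\mathcal H_2$ as $\gamma\to\infty$.

### A. Unequal capacitances

**Proposition 7.** *Fix $\rho>1$ and consider case ii). Over all grids with capacitance ratio $\rho$, all gains and all connected undirected communication graphs,*
$$\sup\frac{J_{\rm DAPI}}{J_{\rm droop}}=\frac{(1+\rho)^2}{4\rho}.$$

*Proof.* The upper bound is (10). For the lower bound, take $m_1$ buses of capacitance $1$ and $m_2$ buses of capacitance $\rho$, and let $K_P=C$. Join all pairs within each group by conductance $\Gamma$. Join the two groups by one line of conductance $\varepsilon$.

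First let $\varepsilon=0$ and $\gamma=\infty$. Let $A=C^{-1/2}LC^{-1/2}$, let $e$ be the unit vector along $C^{-1/2}\mathbf 1$, and put $\omega^2=|C^{-1/2}\mathbf 1|^2/(nk)$. Then
$$nJ_{\rm DAPI}=\|C^{-1/2}\hat GC^{1/2}\|_2^2,\qquad \hat G=\big((s+1)I+A+\omega^2ee^T/s\big)^{-1}.$$
Droop control corresponds to $\omega=0$.

The plane $\ker A$ is spanned by the indicators of the two groups. It contains $e$ and is invariant under $C$. On its orthogonal complement both systems are stable and identical, and their contribution tends to zero as $\Gamma\to\infty$. On the plane,
$$\hat G=g_0I+(g_1-g_0)ee^T,\qquad g_0=\frac1{s+1},\qquad g_1=\frac s{s^2+s+\omega^2}.$$
Both $g_0$ and $g_1$ have squared norm $\frac12$, and their $\mathcal H_2$ inner product is $1/(2+\omega^2)$. The plane therefore contributes $1$ under droop control, and
$$1+\frac{\omega^2}{2+\omega^2}\big[(e^TCe)(e^TC^{-1}e)-1\big]$$
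under DAPI control.

As $m_2/m_1\to\rho$, each group carries half of $|e|^2$, so $(e^TCe)(e^TC^{-1}e)\to(1+\rho)^2/(4\rho)$. Now choose, in this order, $m_2/m_1$ near $\rho$, $k$ small, $\Gamma$ large, $\gamma$ large, and $\varepsilon>0$ small. The last step is justified by continuity, since both closed loops are Hurwitz at $\varepsilon=0$. $\blacksquare$

### B. Unbalanced communication

**Proposition 8.** *Consider case i) on any grid, with $C=cI$, $K_P=k_PI$ and $K=kI$. If the communication graph is strongly connected but not balanced, then $J_{\rm DAPI}>J_{\rm droop}$ for all sufficiently large $\gamma$.*

*Proof.* Write $\pi=\mathbf 1/n+p$. Then $p\perp\mathbf 1$, and $p\ne0$ because the graph is not balanced. Let $G=(csI+M)^{-1}$, so that $G\mathbf 1=g\mathbf 1$ with $g=1/(cs+k_P)$. Put $\Pi=\mathbf 1\mathbf 1^T/n$ and $\zeta=1/(kcs^2+kk_Ps+1)$. The Sherman–Morrison formula gives
$$G_\infty=G-\zeta\,\mathbf 1\pi^TG=(I-\Pi)G+(1-\zeta)g\,\Pi-\zeta\,\mathbf 1p^TG .$$
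The three terms on the right are stable and, at each frequency, orthogonal in the Frobenius inner product. Moreover, $(1-\zeta)g=s/(cs^2+k_Ps+1/k)$ has the same squared norm as $g$, namely $1/(2ck_P)$. Hence
$$\|G_\infty\|_2^2=\|G\|_2^2+n\|\zeta Gp\|_2^2>\|G\|_2^2 .\qquad\blacksquare$$

Together with Theorem 3(a), this gives a characterization in case i). On a fixed strongly connected communication graph, DAPI control outperforms droop control for all gains, including $\gamma$, if and only if the graph is balanced.

### C. Small droop gains

For uniform capacitances, Theorem 4 is sharp for every $n$. Join bus 1 to each other bus by conductance $\delta$, and join all other pairs by conductance $\Gamma$. Let $K_P=x\delta I$.

The matrix $L$ has eigenvalues $0$ and $n\delta$, and $\tilde L$ has eigenvalue $\delta$. All their remaining eigenvalues equal $\delta+(n-1)\Gamma$. Thus
$$\lim_{\Gamma\to\infty}\frac{J_{\rm droop}}{J_{\rm slack}}=\frac1x+\frac1{x+n},$$
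which exceeds $1$ exactly when $x<\xi$. In particular, for two buses, droop control is better than a slack bus if and only if $k_P>\sqrt2/R_{12}$.

### D. Inductive lines

The restriction to resistive lines is also needed in Theorem 3. Take $C=I$, $K_P=k_PI$, $K=kI$ and $L_q=\gamma L$, and give the lines impedances $R_{ij}(1+\tau s)$ with $\tau>0$.

At $\gamma=0$, the mode of $\lambda_i$ has the stable transfer function $\big(s+k_P+\frac1{ks}+\frac{\lambda_i}{1+\tau s}\big)^{-1}$. Its squared norm is
$$\frac12\Big(k_P+\frac{\lambda_i}{1+\tau(k_P+\lambda_i)+\tau^2/k}\Big)^{-1}.$$
Droop control gives the same expression without the term $\tau^2/k$, which is smaller when $\lambda_i>0$. By continuity, DAPI control is worse than droop control for all sufficiently small $\gamma>0$.

## VI. Summary and Conclusions

We evaluated and compared voltage controllers in resistive MTDC grids without assuming uniform parameters or matching physical and communication graphs. For matched weights, every passive secondary controller performs at least as well as the underlying droop controller. For mismatched weights, the optimal factor is $(1+\nu)^2/(4\nu)$. The examples show that the comparison can fail with unbalanced communication or inductive lines.

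Droop control at all buses outperforms a single slack bus above an explicit gain threshold. This threshold is sharp for uniform capacitances; we have not determined whether its factor $\rho^2$ is optimal. On lattices with bounded parameters, the fraction of controlled buses determines the best achievable order of performance, and suitably placed droop controllers already attain it.
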